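\documentclass[times,sort&compress,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\nvert}{\,\vert\,}
\newcommand{\rd}{{\rm d}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The worst-case trade-off between kernel and score smoothness for multivariate \texorpdfstring{$U$}{U}-statistics with estimated nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

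\begin{abstract}
A $U$-statistic with estimated nuisance parameters is asymptotically Gaussian when its kernel is smooth enough in these parameters. This paper determines how little smoothness suffices in the worst case. The kernel has a modulus of continuity $\rho$ in the parameter, and the estimator is an asymptotically linear root of an estimating function whose modulus $\omega$ is of H\"older type or better. Under quadratic mean regularity, second moment bounds and a local density condition on the estimating function, the usual limits under the null hypothesis and local alternatives hold for all such problems if and only if an explicit integral involving $\rho$ and $\omega$ tends to zero. For non-Lipschitz $\omega$, the critical kernel modulus is $[\ln\{\omega(t)/t\}]^{-1/2}$. The lower bound is attained by maximum likelihood in a nearly Gaussian location family, where Rao's score test can reject a true hypothesis with probability tending to one. In a variant of this family, all the maximum likelihood residuals lie almost surely in one fixed Lebesgue null set, at every sample size.
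\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Many goodness-of-fit statistics are $U$-statistics, whose asymptotic normality in the non-degenerate case goes back to Hoeffding \cite{Hoeffding48}. When the null hypothesis is composite, the kernel contains parameters that must be estimated from the same data. The resulting change in the limit law was studied by Sukhatme \cite{Sukhatme}, Randles \cite{Randles} and Pierce \cite{Pierce}.

Desgagn\'e, Genest and Ouimet \cite{DGO} recently treated multivariate kernels and local alternatives. Their kernel is continuously differentiable in the parameter, with a dominated derivative. Their estimator enters only through its linear expansion, so that maximum likelihood and the method of moments are handled alike. In their Remark~4, they observe that the domination conditions are not always needed. They refer there to Lafaye de Micheaux and Ouimet \cite{LO}, who allow unbounded summands when the residuals have a locally bounded density. This raises the question of how rough the kernel may be when the estimator is a standard one.

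Empirical process theory gives a sufficient condition \cite{AG,vdVW}. If a kernel of degree one has modulus of continuity $\rho$ in the parameter, then the theorem of Jain and Marcus \cite{JM} permits the substitution of any consistent estimator in the centered statistic, provided that
\begin{equation}\label{eq:JM}
\int_1^{\infty} \rho(e^{-u})\, u^{-1/2}\, \rd u < \infty .
\end{equation}
Without a condition of this kind, the uniform central limit theorem can fail \cite{SD}. Such a failure concerns the least favorable value of the parameter, however, and does not show that a given estimator will find this value. The problem can be avoided by discretizing the estimator \cite[Section~5.7]{vdV} or by splitting the sample, at the cost of changing the statistic. Chen, Syrgkanis and Austern \cite{CSA} keep the statistic and use stability in place of entropy. They require the fitted kernel to move by $o(n^{-1/2})$ when one observation is replaced, which logarithmic moduli are far from ensuring.

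The aim of the present paper is to show that the answer depends on the smoothness of the estimating function, and to find this dependence exactly. The setting is that of asymptotically linear roots of estimating equations in regular models, under second moment bounds and a local density condition. Let the estimating function have a modulus $\omega$ of H\"older type or better. In \eqref{eq:JM}, one should then replace $e^{-u}$ by the solution $t$ of $\omega(t)/t = e^u$, and ask only that the integral over $[\ln n, n]$ tend to zero. This condition is sufficient, and it can be much weaker than \eqref{eq:JM}. The main result is that it cannot be weakened at all: whenever it is violated, the Gaussian limit fails for a bounded continuous kernel and the maximum likelihood estimator of a single location parameter, although this estimator is asymptotically efficient.

The upper bound uses chaining in which entropy is replaced by a measure of dependence between the data and the selected index. This idea is due to Asadi, Abbe and Verd\'u \cite{AAV}, following Russo and Zou \cite{RZ}. Here it is applied to half of the sample at a time, the other half acting as noise, in the spirit of conditional limit theorems \cite{DF}. The lower bound perturbs the Gaussian log-density by a lacunary series built from shift register sequences \cite{Golomb}. The maximizer of the likelihood is then forced to overfit each fine term of the series.

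Notation and assumptions are given in Sections~\ref{sec:2} and~\ref{sec:3}. Section~\ref{sec:4} contains the main results, and Section~\ref{sec:5} applies them to explicit moduli (Example~1) and to Rao's score test (Example~2). Their scope is discussed in Section~\ref{sec:6}. The proofs are in Section~\ref{sec:proofs} and rely on three lemmas proved in \ref{app:A}.

\section{Statement of the problem and notation}\label{sec:2}

Consider a family of densities $f(\cdot \nvert \theta)$ on $\R^m$, indexed by an open set $\Theta \subseteq \R^p$. The hypothesis $\mathcal{H}_0$ states that $X_1, \ldots, X_n$ are independent with density $f(\cdot \nvert \theta_0)$. As in \cite{DGO}, the components of $\theta_0$ are divided into a known part $\theta_{0,\cK}$, possibly empty, and an unknown part $\theta_{0,\cU} \in \R^q$ with $q \geq 1$. Under the local alternatives $\mathcal{H}_{1,n}(\delta)$, the known part is replaced by $\theta_{0,\cK} + \delta/\sqrt{n} + o(n^{-1/2})$.

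Expectation under $\theta$ is written $\EE_\theta$, and $\EE$ and $\PP$ refer to $\theta_0$. The symbol $|\cdot|$ stands for the maximum norm of a vector. A set
\[
B = \{\theta : \theta_{\cK} = \theta_{0,\cK}, \ |\theta - \theta_0| \leq \delta_0\} \subseteq \Theta
\]
with $\delta_0 > 0$ is fixed throughout. A kernel of degree $\nu$ is a symmetric Borel function of $\nu$ points of $\R^m$. The average of a kernel $g$ over all subsets of $\nu$ observations is denoted by $U_n[g]$. The statistic of interest is $U_n(\hat\theta_n)$, where $U_n(\theta) = U_n[h(\cdot \nvert \theta)]$ for an $\R^d$-valued kernel $h$ of degree $\nu$, and $\hat\theta_n$ is an estimator with $\hat\theta_{n,\cK} = \theta_{0,\cK}$.

\begin{definition}\upshape
A \emph{modulus} is a continuous nondecreasing function $\rho$ on $[0,\infty)$ such that $\rho(0) = 0$, $\rho(1) = 1$ and $\rho(t)/t$ is nonincreasing. A kernel $g(\cdot \nvert \theta)$ is \emph{$\rho$-regular} if there is a kernel $K \geq 0$ with $\sup_{\theta \in B} \EE_\theta K^2 < \infty$ such that, for all $\theta, \theta' \in B$,
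\[
\EE_\theta\, g(\cdot \nvert \theta) = 0, \qquad |g(\cdot \nvert \theta)| \leq K, \qquad |g(\cdot \nvert \theta) - g(\cdot \nvert \theta')| \leq K \rho(|\theta - \theta'|).
\]
\end{definition}

Two moduli are involved. The modulus $\rho$ of the kernel is arbitrary. The modulus $\omega$ of the estimating function is always assumed to be of \emph{H\"older type or better}, meaning that for some $\alpha > 0$ and $C < \infty$,
\begin{equation}\label{eq:H}
\omega(st) \leq C s^{\alpha} \omega(t), \qquad s, t \in (0,1].
\end{equation}
This covers $t^{\alpha}$, $t \ln(1/t)$, $t \ln\ln(1/t)$ and $t$, among other behaviors at the origin. For $u \geq 0$, $a > 0$ and large $n$, set
\[
\tau(u) = \inf\{t \in (0,1] : \omega(t) \leq e^u t\}, \qquad
J_n(a) = \int_{a \ln n}^{n} \rho\{\tau(u)\}\, u^{-1/2}\, \rd u .
\]
The modulus $\omega$ is called \emph{Lipschitz} if $\omega(t)/t$ is bounded. In that case, $J_n(a) = 0$ for large $n$. Otherwise $\tau$ is positive, and the continuity and monotonicity of $\omega$ give
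\begin{equation}\label{eq:tau}
\omega\{\tau(u)\} = e^u \tau(u), \qquad \tau(u) \leq e^{-u}, \qquad \tau(u') \leq e^{u - u'} \tau(u) \quad (u' \geq u).
\end{equation}

Whether $J_n(a) \to 0$ does not depend on $a$. Indeed, if $a < b$ and $n' = \lceil b \ln n \rceil$, then $J_n(b) \leq J_n(a) \leq J_n(b) + J_{n'}(b)$ for large $n$.

\section{Assumptions}\label{sec:3}

Given $\rho$ and $\omega$, the class of problems under study is described by four conditions.

\begin{enumerate}[label=A\arabic*]
\item\label{ass:1}
The map $\theta \mapsto \sqrt{f(\cdot \nvert \theta)} \in L^2(\R^m)$ is Lipschitz on $B$ and differentiable at $\theta_0$. The corresponding score at $\theta_0$ has components $s_{\cK}$ and $s_{\cU}$.

\item\label{ass:2}
The kernel $h$ is $\rho$-regular.

\item\label{ass:3}
There is an $\omega$-regular, $\R^q$-valued kernel $\psi$ of degree one such that $\sum_{i=1}^n \psi(X_i \nvert \hat\theta_n) = 0$ with probability tending to one. Moreover, for some function $r$ with $\EE\, r(X_1) = 0$ and $\EE |r(X_1)|^2 < \infty$,
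\[
\sqrt{n}\,(\hat\theta_{n,\cU} - \theta_{0,\cU}) = \frac{1}{\sqrt{n}} \sum_{i=1}^n r(X_i) + o_{\PP}(1).
\]

\item\label{ass:4}
There are an integer $k_0$ and a Borel set $D \subseteq (\R^m)^{k_0}$ of positive probability such that, given $(X_1, \ldots, X_{k_0}) \in D$, the vector $\sum_{i=1}^{k_0} \psi(X_i \nvert \theta)$ has a density which is bounded uniformly in $\theta \in B$.
\end{enumerate}

For maximum likelihood, $\psi$ is the score for the unknown parameters. Assumption~\ref{ass:4} concerns only a small part of the sample space. For a location parameter on the line, it holds with $k_0 = 1$ and a small $B$ if there is an interval on which $\psi(\cdot \nvert \theta_0)$ has a continuous nonzero derivative and the density is positive and bounded.

These assumptions and those of \cite{DGO} are not nested. The present ones ask much less smoothness of the kernel, but more of the estimator and of the envelopes. They also exclude discontinuous kernels, some of which are covered in \cite{Randles}.

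\section{Upper and lower bounds for the multivariate \texorpdfstring{$U$}{U}-statistic}\label{sec:4}

Theorem~\ref{thm:1} bounds the error of the usual linear approximation from above, and Theorem~\ref{thm:2} bounds it from below in a location model. Let $h^{(1)}(x) = \EE\, h(x, X_2, \ldots, X_\nu \nvert \theta_0)$ and
\[
G = \EE\{h^{(1)}(X_1) s_{\cU}(X_1)^{\top}\}, \quad
\xi = \nu\,(h^{(1)} - G r), \quad
\Sigma = \EE\{\xi(X_1) \xi(X_1)^{\top}\}, \quad
M = \EE\{\xi(X_1) s_{\cK}(X_1)^{\top}\}.
\]
The matrices $\Sigma$ and $M$ are those of Theorems~1 and~2 in \cite{DGO}. The error in question is
\[
\Delta_n = \sqrt{n}\, U_n(\hat\theta_n) - \frac{1}{\sqrt{n}} \sum_{i=1}^n \xi(X_i).
\]

\begin{thm}\label{thm:1}
Let $\omega$ satisfy \eqref{eq:H}. Under Assumptions~\ref{ass:1}--\ref{ass:4}, one has
\[
\Delta_n = O_{\PP}\{J_n(1/8)\} + o_{\PP}(1).
\]
In particular, if $J_n(1) \to 0$, then
\begin{equation}\label{eq:limits}
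\sqrt{n}\, U_n(\hat\theta_n) \rightsquigarrow \mathcal{N}_d(0, \Sigma) \ \text{ under } \mathcal{H}_0, \qquad
\sqrt{n}\, U_n(\hat\theta_n) \rightsquigarrow \mathcal{N}_d(M\delta, \Sigma) \ \text{ under } \mathcal{H}_{1,n}(\delta).
\end{equation}
\end{thm}

When $\Sigma$ is invertible, \eqref{eq:limits} yields the central and noncentral chi-square limits of $n\, U_n(\hat\theta_n)^{\top} \Sigma^{-1} U_n(\hat\theta_n)$.

For the lower bound, let $\mathcal{P}(\omega, \varepsilon)$ be the set of densities $f(x) \propto \exp\{-x^2/2 + w(x)\}$ on $\R$ such that, for all $x$ and $y$,
\[
|w(x)| + |w'(x)| \leq \varepsilon, \qquad |w'(x) - w'(y)| \leq \varepsilon\, \omega(|x - y|).
\]
In the location family $f(\cdot - \mu)$, a maximum likelihood estimator $\hat\mu_n$ means any measurable global maximizer of the likelihood.

\begin{thm}\label{thm:2}
Let $\omega$ be a non-Lipschitz modulus satisfying \eqref{eq:H}, and let $\varepsilon > 0$. There is a density $f \in \mathcal{P}(\omega, \varepsilon)$ with the following property. For every modulus $\rho$, there are constants $c, C > 0$ and a bounded function $H$ with $|H(x) - H(y)| \leq C \rho(|x - y|)$ such that, for the kernel $h(x \nvert \mu) = H(x - \mu)$, every true value $\mu_0$ and every maximum likelihood estimator $\hat\mu_n$,
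\begin{itemize}
\item[\upshape(i)] Assumptions~\ref{ass:1}--\ref{ass:4} hold with $\psi$ equal to the score, $\hat\mu_n$ is asymptotically efficient, and $\Sigma > 0$;
\item[\upshape(ii)] $\Delta_n \geq c\, J_n(128) - o_{\PP}(1)$.
\end{itemize}
\end{thm}

Together, the two theorems give a necessary and sufficient condition.

\begin{cor}\label{cor:1}
Let $\rho$ and $\omega$ be moduli, with $\omega$ satisfying \eqref{eq:H}. The limits \eqref{eq:limits} hold for every model, kernel and estimator satisfying Assumptions~\ref{ass:1}--\ref{ass:4} if and only if
\begin{equation}\label{eq:criterion}
\lim_{n \to \infty} \int_{\ln n}^{n} \rho\{\tau(u)\}\, u^{-1/2}\, \rd u = 0 .
\end{equation}
The condition remains necessary if one considers only the null limit, location families on the line, maximum likelihood, and bounded real kernels of degree one.
\end{cor}

\begin{rem}\upshape
The criterion can be read informally as follows. At resolution $t$, the estimating equation leaves up to $e^u = \omega(t)/t$ candidates for the estimator. Choosing the most favorable one gains about $\sqrt{u}$ standard deviations. This gain saturates at $u \approx n$, and the curvature of the likelihood prevents any such choice when $u$ is much smaller than $\ln n$.
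\end{rem}

\begin{rem}\upshape
By \eqref{eq:tau}, the entropy condition \eqref{eq:JM} implies \eqref{eq:criterion}. The converse fails, as Example~1 shows. If $\omega$ is Lipschitz, then \eqref{eq:criterion} holds for every $\rho$.
\end{rem}

The construction behind Theorem~\ref{thm:2} also has a consequence at fixed sample sizes.

\begin{thm}\label{thm:3}
Let $\omega$ be a non-Lipschitz modulus satisfying \eqref{eq:H}, and let $\varepsilon > 0$. There are a density $f \in \mathcal{P}(\omega, \varepsilon)$ and a Borel set $E \subset \R$ of Lebesgue measure zero such that every maximum likelihood estimator of location is asymptotically efficient and satisfies, for every $\mu_0$ and every $n \in \N$,
\[
\PP(X_1 - \hat\mu_n \in E, \ldots, X_n - \hat\mu_n \in E) = 1 .
\]
\end{thm}

\begin{rem}\upshape
For the kernel $\ind_E(x - \mu)$, one thus has $U_n(\mu) = 0$ almost surely at each fixed $\mu$, whereas $U_n(\hat\mu_n) = 1$ almost surely. In particular, the bounded residual density assumed in \cite{LO} does not follow from efficiency and a continuous score.
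\end{rem}

\begin{rem}\upshape
Theorem~\ref{thm:3} is false for $\omega(t) = t$, $\varepsilon < 1$ and $n \geq 2$. The score $s(x) = x - w'(x)$ is then increasing and bi-Lipschitz. For fixed $X_2, \ldots, X_n$, the equation $s(X_1 - \hat\mu_n) = -\sum_{i \geq 2} s(X_i - \hat\mu_n)$ makes $\hat\mu_n$, and hence $X_1$, a Lipschitz function of $X_1 - \hat\mu_n$. As Lipschitz functions preserve null sets, this residual has a density.
\end{rem}

\section{Examples}\label{sec:5}

The two propositions below are proved at the end of Section~\ref{sec:proofs}.

\subsection{Example~1: Critical moduli and exact rates of divergence}

Write $\asymp$ for equality up to constant factors.

\begin{prp}\label{prp:1}
Let $\omega$ be a non-Lipschitz modulus satisfying \eqref{eq:H}, and let $\rho$ be a modulus with $\rho(t) \asymp [\ln\{\omega(t)/t\}]^{-\gamma}$ as $t \to 0$, where $\gamma > 0$. Then \eqref{eq:criterion} holds if and only if $\gamma > 1/2$. Otherwise, set $d_n = n^{1/2 - \gamma}$ if $\gamma < 1/2$ and $d_n = \ln n$ if $\gamma = 1/2$. Then $\sqrt{n}\, U_n(\hat\theta_n) = O_{\PP}(d_n)$ under Assumptions~\ref{ass:1}--\ref{ass:4}, while in the model of Theorem~\ref{thm:2}, $\PP\{\sqrt{n}\, U_n(\hat\mu_n) \geq c\, d_n\} \to 1$ for some $c > 0$.
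\end{prp}

Some special cases are listed below. The entropy condition \eqref{eq:JM} covers the admissible kernels of the first row only. In that row, the new information is that maximum likelihood attains the classical threshold.
\[
\begin{array}{lll}
\hline
\text{Score modulus } \omega(t) \quad & \text{Kernel modulus } \rho(t) \quad & \text{Limits \eqref{eq:limits} guaranteed} \\
\hline
t^{\alpha}, \ 0 < \alpha < 1 & \{\ln(1/t)\}^{-\gamma} & \text{if and only if } \gamma > 1/2 \\
t \ln(1/t) & \{\ln\ln(1/t)\}^{-\gamma} & \text{if and only if } \gamma > 1/2 \\
t \ln\ln(1/t) & \{\ln\ln\ln(1/t)\}^{-\gamma} & \text{if and only if } \gamma > 1/2 \\
t & \text{arbitrary} & \text{always} \\
\hline
\end{array}
\]

\subsection{Example~2: A score test whose size tends to one}

Example~1 of \cite{DGO} compares maximum likelihood and the method of moments inside a score test. There, the choice affects only the power. In the following model, it decides whether the test is valid. Take $f$ and $H$ from Theorem~\ref{thm:2}, and consider testing $\vartheta = 0$, with $\mu$ unknown, in the family
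\[
f(x \nvert \vartheta, \mu) = f(x - \mu)\{1 + \vartheta H(x - \mu)\}, \qquad |\vartheta| < 1/\|H\|_\infty .
\]

\begin{prp}\label{prp:2}
This family is differentiable in quadratic mean at each point $(0, \mu_0)$, with a nonsingular information matrix, and the score for $\vartheta$ is $H(x - \mu_0)$. Consider the test that rejects when $n\, U_n^2/\Sigma$, evaluated at an estimator of $\mu$, exceeds a fixed quantile of the $\chi_1^2$ law. If $J_n(128) \to \infty$, as happens for $\gamma \leq 1/2$ in Proposition~\ref{prp:1}, then under $\mathcal{H}_0$ the rejection probability tends
\begin{itemize}
\item[\upshape(i)] to one for the null maximum likelihood estimator, that is, for Rao's score test;
\item[\upshape(ii)] to the nominal level for the moment estimator $\bar X_n - \int x f(x)\, \rd x$, used with its own value of $\Sigma$.
\end{itemize}
\end{prp}

\section{Discussion}\label{sec:6}

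For smooth kernels, the influence function of the estimator determines the limit law. The above results show that this principle fails for continuous kernels, and they locate the failure exactly within the class described by Assumptions~\ref{ass:1}--\ref{ass:4}. Three questions remain.

First, Corollary~\ref{cor:1} is a worst-case statement. It does not assert that every model with a non-Lipschitz score misbehaves, and a criterion for an individual model would be of interest. Second, it is not determined here whether Assumption~\ref{ass:4} can be dropped for location families, or what happens when \eqref{eq:H} fails. Third, the two bounds have different lower limits of integration. This affects neither the criterion nor the rates in Proposition~\ref{prp:1}, but the limit law of $\Delta_n$ in the divergent regime is not identified.

\section{Proofs of the main results}\label{sec:proofs}

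The letters $c$ and $C$ denote positive constants that may change from line to line and depend neither on $n$ nor on the indices $j$ and $k$. Expectations are always computed before a random parameter is substituted. The following consequence of an inequality of Bobkov and Chistyakov \cite{BC}, restated as Theorem~1.2 in \cite{MMX}, is used twice.
\begin{itemize}
\item[(BC)] If $N$ independent random vectors in $\R^q$ have densities bounded by $C_0$, then their sum has a density bounded by $C_0 (e/N)^{q/2}$.
\end{itemize}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Throughout, $n$ is large. For a kernel $g$, write $g_\theta = g(\cdot \nvert \theta)$ and $Z_n^g(\theta) = \sqrt{n}\, U_n[g_\theta - \EE g_\theta]$. Vector-valued kernels are handled one component at a time.

\emph{Step 1: Reduction to the centered statistic.}
Let $p_\theta$ be the joint density of $\nu$ observations. By Assumption~\ref{ass:1}, $\sqrt{p_\theta}$ is differentiable in $L^2$ at $\theta_0$, and its score is the sum of the $\nu$ individual scores. For $\theta \in B$, the identity $\EE_\theta h_\theta = 0$ gives
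\[
\EE h_\theta = -\int h_\theta \big(\sqrt{p_\theta} + \sqrt{p_{\theta_0}}\big) \big(\sqrt{p_\theta} - \sqrt{p_{\theta_0}}\big).
\]
The functions $h_\theta (\sqrt{p_\theta} + \sqrt{p_{\theta_0}})$ are bounded in $L^2$. Every sequence $\theta \to \theta_0$ has a subsequence along which they converge almost everywhere to $2 h_{\theta_0} \sqrt{p_{\theta_0}}$. They therefore converge weakly in $L^2$ to this limit, and so
\[
\EE h_\theta = -\nu G (\theta_{\cU} - \theta_{0,\cU}) + o(|\theta - \theta_0|).
\]
Hoeffding's projection \cite[Theorem~12.3]{vdV} gives $Z_n^h(\theta_0) = \nu n^{-1/2} \sum_i h^{(1)}(X_i) + o_{\PP}(1)$. With Assumption~\ref{ass:3}, it follows that
\begin{equation}\label{eq:reduction}
\Delta_n = Z_n^h(\hat\theta_n) - Z_n^h(\theta_0) + o_{\PP}(1).
\end{equation}

\emph{Step 2: Chaining.}
In Steps 2 and 3, suppose that $\omega$ is not Lipschitz. Put $u_j = 2^{j-2} \ln n$ and $t_j = \tau(u_j)$ for $0 \leq j \leq l$, where $l$ is the last index with $u_l \leq n$. For $\theta \in B$, define $\pi_j \theta$ by rounding each coordinate of $\theta - \theta_0$ toward zero to a multiple of $t_j$. Let $T_l = \pi_l \hat\theta_n$ and $T_j = \pi_j T_{j+1}$ for $j < l$. By \eqref{eq:tau}, $t_{j+1} \leq t_j/2$, so that
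\[
|T_j - \hat\theta_n| \leq 2 t_j, \qquad |T_j - \theta_0| \leq |\hat\theta_n - \theta_0| .
\]

Let $K$ and $K_\psi$ be the envelopes of $h$ and $\psi$, and put $\bar K = K + \EE K$. For $a \geq 1$, let $\Omega$ be the event on which
\[
\sum_{i=1}^n \psi(X_i \nvert \hat\theta_n) = 0, \qquad |\hat\theta_n - \theta_0| \leq a/\sqrt{n}, \qquad U_n[K_\psi] \leq a, \qquad U_n[\bar K^2] \leq a .
\]
By Assumption~\ref{ass:3} and Markov's inequality, $\liminf_n \PP(\Omega) \to 1$ as $a \to \infty$. On $\Omega$, one has
\[
\Big|\sum_{i=1}^n \psi(X_i \nvert T_j)\Big| \leq a n\, \omega(2 t_j) \leq 2 a e^{u_j} n t_j .
\]
For $j < l$, apply Lemma~\ref{lem:1} with $T = T_{j+1}$, $t = t_{j+1}$ and $\Lambda = 2 a e^{u_{j+1}}$ to the centered versions of $(h_\theta - h_{\pi_j \theta})/\rho(t_j)$, which are bounded by $\bar K$. This yields
\[
\EE\big\{|Z_n^h(T_{j+1}) - Z_n^h(T_j)|\, \ind_\Omega\big\} \leq C \sqrt{u_j}\, \rho(t_j).
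\]
On $\Omega$, one also has $|Z_n^h(\hat\theta_n) - Z_n^h(T_l)| \leq C \sqrt{n}\, \rho(t_l) \leq C \sqrt{u_l}\, \rho(t_l)$, because $u_l > n/2$. Hence
\begin{equation}\label{eq:chain}
Z_n^h(\hat\theta_n) - Z_n^h(T_0) = O_{\PP}\Big\{\sum_{j=0}^{l} \sqrt{u_j}\, \rho(t_j)\Big\}.
\end{equation}
By monotonicity, the $j$th term is at most $2 \int_{u_j/2}^{u_j} \rho\{\tau(u)\} u^{-1/2} \rd u$. The sum is thus at most $2 J_n(1/8)$.

\emph{Step 3: The point $T_0$ nearly solves the estimating equation.}
The proof of \eqref{eq:chain} applies equally to $\psi$ and $\omega$ in place of $h$ and $\rho$. By \eqref{eq:H} and \eqref{eq:tau}, $\omega(t_j) \leq C e^{-\alpha(u_j - u_0)} \omega(t_0)$ and $\omega(t_0) = n^{1/4} t_0$. Therefore,
\[
n^{-1/2} \{Z_n^\psi(\hat\theta_n) - Z_n^\psi(T_0)\} = O_{\PP}\big(n^{-1/4} \sqrt{\ln n}\; t_0\big) = o_{\PP}(t_0).
\]
As for the mean, for $\theta, \theta' \in B$ one has
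\[
\EE \psi_\theta - \EE \psi_{\theta'} = (\EE - \EE_\theta)(\psi_\theta - \psi_{\theta'}) + (\EE_{\theta'} - \EE_\theta) \psi_{\theta'} .
\]
Assumption~\ref{ass:1} and the Cauchy--Schwarz inequality give $|(\EE_\theta - \EE_{\theta'}) g| \leq C |\theta - \theta'| (\EE_\theta g^2 + \EE_{\theta'} g^2)^{1/2}$ for any real $g$ with these second moments. It follows that
\[
|\EE \psi_\theta - \EE \psi_{\theta'}| \leq C |\theta - \theta_0|\, \omega(|\theta - \theta'|) + C |\theta - \theta'| .
\]
At $(\theta, \theta') = (\hat\theta_n, T_0)$, the right-hand side is $O_{\PP}(t_0)$. Since $\hat\theta_n$ is a root with probability tending to one,
\begin{equation}\label{eq:near.root}
\sum_{i=1}^n \psi(X_i \nvert T_0) = O_{\PP}(n t_0).
\end{equation}

\emph{Step 4: Conclusion.}
If $\omega$ is Lipschitz, choose instead $t_0 > 0$ with $\rho(t_0) \leq 1/n$ and set $T_0 = \pi_0 \hat\theta_n$. Then \eqref{eq:near.root} and $Z_n^h(\hat\theta_n) - Z_n^h(T_0) = o_{\PP}(1)$ follow directly from the regularity of $\psi$ and $h$.

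In both cases, \eqref{eq:near.root} allows one to apply Lemma~\ref{lem:1} with $T = T_0$, $t = t_0$ and a \emph{constant} $\Lambda$, on an event of probability arbitrarily close to one. Apply it to the centered versions of $h_\theta - h_{\theta_0}$, which are bounded by $\bar K \rho(a/\sqrt{n})$. The second bound in the lemma gives $Z_n^h(T_0) - Z_n^h(\theta_0) = o_{\PP}(1)$. Together with \eqref{eq:reduction} and \eqref{eq:chain}, this proves the bound on $\Delta_n$.

If $J_n(1) \to 0$, then $\Delta_n = o_{\PP}(1)$, and the central limit theorem gives the first limit in \eqref{eq:limits}. The second follows, as in \cite{DGO}, from local asymptotic normality and Le Cam's third lemma \cite[Theorem~7.2 and Example~6.7]{vdV}.
\end{proof}

The next two proofs share a construction. Let $\omega$ be non-Lipschitz. For $k \geq 1$ and a constant $\eta \in (0,1]$ to be chosen, put
\[
Q_k = 2^{16^k}, \qquad \ell_k = \tau(4 \ln Q_k), \qquad b_k = (Q_k - 1)\ell_k, \qquad \eta_k = \eta\, \ell_k\, \omega(\ell_k) = \eta\, Q_k^4 \ell_k^2 .
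\]
As $Q_{k+1} = Q_k^{16}$, it follows from \eqref{eq:tau} that
\begin{equation}\label{eq:scales}
\ell_k \leq Q_k^{-4}, \qquad b_k \leq Q_k^{-3}, \qquad \ell_{k+1} \leq Q_{k+1}^{-3}\, \ell_k, \qquad \sum_{j > k} \eta_j \leq 2 Q_{k+1}^{-3}\, \eta_k .
\end{equation}

Let $\zeta_k$ generate the multiplicative group of the field with $Q_k$ elements, and let $\mathrm{Tr}$ be the trace of this field over $\mathbb{F}_2$. The signs $\sigma_{k,j} = (-1)^{\mathrm{Tr}(\zeta_k^j)}$, $j \in \Z$, have period $Q_k - 1$. Each period contains $Q_k/2$ minus signs and has sum $-1$. Fix a smooth function $\beta : \R \to [0,1]$ which vanishes outside $(0,1)$ and equals one on $[1/4, 3/4]$. Define
\[
g_k(x) = \sum_{j \in \Z} \sigma_{k,j}\, \beta(x/\ell_k - j), \qquad \phi_k = \chi g_k, \qquad w = \sum_{k \geq 1} \eta_k \phi_k, \qquad f(x) \propto e^{-x^2/2 + w(x)} .
\]
Here $\chi(x) = \beta\{(x+1)/2\}$ for Theorem~\ref{thm:2}, and $\chi \equiv 1$ for Theorem~\ref{thm:3}. The function $g_k$ has period $b_k$. Moreover, $|\phi_k| \leq 1$, and the derivatives of order $i \leq 3$ of $g_k$ and $\phi_k$ are bounded by $C \ell_k^{-i}$.

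By \eqref{eq:H}, $\sum_k \omega(\ell_k) < \infty$. Thus $w$ is continuously differentiable and $|w| + |w'| \leq C\eta$. If $t = |x - y| \in (0,1]$, then
\[
|w'(x) - w'(y)| \leq C\eta \sum_{k : \ell_k \geq t} t\, Q_k^4 + C\eta \sum_{k : \ell_k < t} \omega(\ell_k) \leq C \eta\, \omega(t).
\]
Indeed, both sums are dominated by geometric series, with $Q_k^4 = \omega(\ell_k)/\ell_k \leq \omega(t)/t$ in the first and $\omega(\ell_k) \leq C (\ell_k/t)^{\alpha} \omega(t)$ in the second. For $t > 1$, the bound on $|w'|$ suffices.

By translation, one may take $\mu_0 = 0$. Put
\[
V_k(\mu) = \frac{1}{n} \sum_{i=1}^n \phi_k(X_i - \mu), \qquad v_k(\mu) = \EE V_k(\mu), \qquad Z_k = \sqrt{n}\,(V_k - v_k).
\]
As $\|f'\|_1 \leq C$, integration by parts gives $|v_k'| \leq C$ and $|v_k''| \leq C/\ell_k$. None of the constants so far depends on $\eta$. One can therefore fix $\eta$ so small that
\begin{equation}\label{eq:eta}
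f \in \mathcal{P}(\omega, \varepsilon), \qquad \sum_{k \geq 1} \eta_k \|v_k''\|_\infty \leq 1/4 .
\end{equation}
Later constants may depend on $\eta$. Note that $f$ does not depend on $\rho$. Finally, for $1 \leq k \leq \infty$, let
\[
\cL_k(\mu) = -\tfrac12 (\mu - \bar X_n)^2 + \sum_{1 \leq j < k} \eta_j V_j(\mu),
\]
so that $\hat\mu_n$ maximizes $\cL_\infty$.

For either choice of $\chi$, the function $\sqrt{f}$ has a continuous square-integrable derivative, which gives Assumption~\ref{ass:1}. The score $\psi(x \nvert \mu) = x - \mu - w'(x - \mu)$ is $\omega$-regular on $B = [-1,1]$, and $\hat\mu_n$ is a root of the score equation. In particular, $|\hat\mu_n - \bar X_n| \leq \|w'\|_\infty$. The average log-likelihood converges uniformly on compact sets to a continuous function whose only maximizer is zero, so $\hat\mu_n$ is consistent. By Theorem~5.39 of \cite{vdV}, a consistent maximum likelihood estimator has the efficient linear expansion if the model is differentiable in quadratic mean, the information is nonsingular, and the log-density is locally Lipschitz in the parameter with a square-integrable constant. These conditions hold here. Thus $\hat\mu_n$ is efficient and satisfies Assumption~\ref{ass:3}.

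\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
\emph{Step 1: The kernel and assertion (i).}
Set $\rho_k = \rho(\ell_k)$ and $\lambda_k = (\rho_k - \rho_{k+1}) \ind_{\{\rho_k \geq 1/Q_k\}}$ for $k \geq 1$, so that $\sum_{k \geq 1} \lambda_k \leq 1$. Add a level $k = 0$ by putting $\lambda_0 = \ell_0 = b_0 = 1$, $g_0 \equiv 1$ and $\phi_0 = \chi$, with $V_0$, $v_0$ and $Z_0$ defined as above. Let
\[
H = \sum_{k \geq 0} \lambda_k \{\phi_k - v_k(0)\}.
\]
This function is bounded and has mean zero. Its increments over a distance $t$, and those of its partial sums, are at most $C \sum_{k \geq 0} \lambda_k \min(1, t/\ell_k)$.

The term $k = 0$ in this sum is at most $\rho(t)$. By telescoping, so is the total of the terms with $k \geq 1$ and $\ell_k < t$. If any nonzero terms remain, let $k$ be the largest of their indices. That term is at most $t \rho_k/\ell_k \leq \rho(t)$. By \eqref{eq:scales} and $\rho_k \geq 1/Q_k$, the earlier ones add up to at most $t/\ell_{k-1} \leq t \rho_k/\ell_k$. Hence $H$ and its partial sums have increments bounded by $C\rho(t)$, and Assumption~\ref{ass:2} holds.

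Assumption~\ref{ass:4} holds with $k_0 = 1$ and $D = [2,3]$, since $\psi(x \nvert \mu) = x - \mu$ on $D \times B$. If $\Sigma$ were zero, the bounded continuous function $H$ would be a multiple of the unbounded score, and so would vanish. But $H(0) - H(2) = 1$, because $g_k(0) = 0$ for $k \geq 1$. This proves (i).

For (ii), identity \eqref{eq:reduction} reads
\begin{equation}\label{eq:levels}
\Delta_n = \sum_{k \geq 0} \lambda_k \{Z_k(\hat\mu_n) - Z_k(0)\} + o_{\PP}(1).
\end{equation}
Let $\kappa$ be the smallest $k \geq 1$ with $Q_k^4 > \sqrt{n}/\ln n$. Then $\kappa \to \infty$ and, for large $n$,
\begin{equation}\label{eq:kappa}
Q_{\kappa - 1}^4 \leq \frac{\sqrt{n}}{\ln n}, \qquad n^{1/9} \leq Q_\kappa \leq n^2, \qquad Q_{\kappa+1} > n, \qquad \eta_\kappa \leq C \ell_\kappa^{1+\alpha} = o(n^{-1/2}).
\end{equation}
The levels above $\kappa$ produce the bias, and the others cannot cancel it.

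\emph{Step 2: The levels $k > \kappa$.}
The mean of $g_k$ over a period is at most $1/(Q_k - 1)$ in absolute value. The function $\chi f(\cdot + \mu)$ is supported in $[-1,1]$ and is Lipschitz, uniformly in $\mu$. Summing over periods, one finds $|v_k| \leq C(1/Q_k + b_k) \leq C/n$.

Use the notation of Lemma~\ref{lem:3} with $y = 0$ and $a = 1$, and put
\[
z_i = \chi(b_k I_i)\, \beta(Y_i), \qquad S_k = \max_{j \in \Z} \sum_{i=1}^n z_i\, \sigma_{k, R_i - j} .
\]
The weights $z_i$ vanish for $i \notin \mathcal{I}$. One has $g_k(X_i - j\ell_k) = \sigma_{k, R_i - j}\, \beta(Y_i)$ and $|\chi(X_i - \hat\mu_n) - \chi(b_k I_i)| \leq C(|\hat\mu_n| + b_k)$. Therefore, Lemma~\ref{lem:2} gives
\begin{equation}\label{eq:fine}
Z_k(\hat\mu_n) \geq S_k/\sqrt{n} - C \sqrt{n}\,(|\hat\mu_n| + 1/n).
\end{equation}
The last term is $O_{\PP}(1)$ and does not depend on $k$. Averaging over $j$ shows that $S_k \geq -n/(Q_k - 1) \geq -1$ for every sample.

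Let $n_1$ be the number of indices with $z_i = 1$. One has $z_i = 1$ when $|X_i| \leq 1/4$ and $Y_i \in [1/4, 3/4]$, and this event has probability bounded below in $k$. Hence $\PP(n_1 \geq cn) \to 1$ uniformly in $k$. When $n_1 \geq cn$, form $l = \min(16^k/8, n_1)$ disjoint groups of $\lfloor n_1/l \rfloor \geq n_1/(2l)$ such indices.

By the Paley--Zygmund inequality and symmetry, a sum of $N$ independent uniform signs is at least $\sqrt{N}/2$ with probability at least $3/32 > 1/16$. The weighted sum of the signs outside the groups is nonnegative with probability at least $1/2$. Consequently, the sign vectors $(\sigma_i)_{i \in \mathcal{I}}$ with $\sum_i z_i \sigma_i \geq \sqrt{n_1 l/8}$ make up a proportion at least $16^{-l}/2 \geq Q_k^{-1/2}/2$ of all sign vectors. With $m_k = \min(4^k, \sqrt{n})$, Lemma~\ref{lem:3} now shows that
\[
\sup_{k > \kappa} \PP\big(S_k < c \sqrt{n}\, m_k\big) \to 0 .
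\]
By Markov's inequality, with probability tending to one, the levels at which this event occurs carry at most half of the finite sum $\sum_{k > \kappa} \lambda_k m_k$. Moreover, $\sum_{k > \kappa} \lambda_k \to 0$ and $\EE |Z_k(0)| \leq 1$. Summing \eqref{eq:fine}, one obtains
\begin{equation}\label{eq:fine.sum}
\sum_{k > \kappa} \lambda_k \{Z_k(\hat\mu_n) - Z_k(0)\} \geq c \sum_{k > \kappa} \lambda_k m_k - o_{\PP}(1).
\end{equation}

Removing the indicator from $\lambda_k$ changes the sum on the right by at most $\sum_{k > \kappa} 4^k/Q_k = o(1)$. Summation by parts then gives
\begin{equation}\label{eq:parts}
\sum_{k > \kappa} \lambda_k m_k + o(1) \geq \frac34 \sum_{k > \kappa,\ 16^k \leq n} 4^k \rho_k \geq c\, J_n(128).
\end{equation}
For the last inequality, note that the intervals $[4 \ln Q_k, 4 \ln Q_{k+1}]$ with $k$ in this range cover $[128 \ln n, n]$, by \eqref{eq:kappa}. The integral of $\rho\{\tau(u)\} u^{-1/2}$ over the $k$th interval is at most $4^{k+2} \rho_k$.

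\emph{Step 3: The levels $k \leq \kappa$ at an auxiliary estimator.}
With probability tending to one,
\begin{equation}\label{eq:sup}
\sup_{|\mu| \leq 1} |Z_k^{(i)}(\mu)| \leq C \ell_k^{-i} \sqrt{\ln n} \qquad \text{for all } 0 \leq k < \kappa \text{ and } i \in \{1,2\}.
\end{equation}
To see this, note that $\ell_k^i \phi_k^{(i)}(\cdot - \mu)$ is bounded by $C$. By Leibniz's rule, it changes by at most $C/n$ in the supremum norm when $\mu$ is replaced by $\mu'$, provided that $|\mu - \mu'| \leq 1/n$ and $\mu - \mu'$ is within $\ell_k/n$ of a multiple of $b_k$. Thus $C n^2 b_k/\ell_k \leq C n^4$ values of $\mu$ represent all of $[-1,1]$. Hoeffding's inequality and a union bound give \eqref{eq:sup}.

Let $W = \sum_{1 \leq k < \kappa} \eta_k V_k$. When \eqref{eq:sup} holds, \eqref{eq:eta} and \eqref{eq:kappa} imply that on $[-1,1]$,
\[
|W''| \leq 1/4 + C Q_{\kappa-1}^4 \sqrt{(\ln n)/n} = 1/4 + o(1).
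\]
Let $\mathcal{A}$ be the event that $|W''| \leq 1/2$ on $[-1,1]$ and that at least $cn$ observations lie in $D = [2,3]$. For small $c$, one has $\PP(\mathcal{A}) \to 1$. On $\mathcal{A}$, the function $\cL_\kappa$ satisfies $\cL_\kappa'' \leq -1/2$ on $[-1,1]$. It has a unique maximizer $\tilde\mu_n$ there, and $|\tilde\mu_n| \leq 2 |\cL_\kappa'(0)|$. Set $\tilde\mu_n = 0$ outside $\mathcal{A}$.

The variable $\cL_\kappa'(0)$ has variance $O(1/n)$. As $\EE \cL_\infty'(0) = 0$, its mean is $-\sum_{k \geq \kappa} \eta_k v_k'(0) = o(n^{-1/2})$. Hence $\tilde\mu_n = O_{\PP}(n^{-1/2})$.

Let $\mathcal{F}$ be the $\sigma$-field that records which observations lie in $D$ and the values of all the others. Since $\phi_k(x - \mu) = 0$ on $D \times [-1,1]$, the restrictions of the $V_k$ to $[-1,1]$ are $\mathcal{F}$-measurable, and so is $\mathcal{A}$. On $\mathcal{A}$, (BC) bounds the conditional density of $\bar X_n$ given $\mathcal{F}$ by $C\sqrt{n}$. When $|\tilde\mu_n| < 1$, one has $\bar X_n = \tilde\mu_n - W'(\tilde\mu_n)$, and the map $\mu \mapsto \mu - W'(\mu)$ has Lipschitz constant at most $3/2$. On $\mathcal{A}$, the conditional law of $\tilde\mu_n$ therefore has a density at most $C\sqrt{n}$ on $(-1,1)$.

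Put $Z^* = \sum_{k \leq \kappa} \lambda_k Z_k$. By Step 1, $\EE|Z^*(\mu) - Z^*(0)| \leq C\rho(|\mu|)$. For fixed $a$ and large $n$, it follows that
\[
\EE\big[|Z^*(\tilde\mu_n) - Z^*(0)|\, \ind_{\mathcal{A} \cap \{|\tilde\mu_n| \leq a/\sqrt{n}\}}\big]
\leq C \sqrt{n} \int_{|\mu| \leq a/\sqrt{n}} \EE|Z^*(\mu) - Z^*(0)|\, \rd\mu \leq C a\, \rho(a/\sqrt{n}).
\]
Consequently,
\begin{equation}\label{eq:aux}
Z^*(\tilde\mu_n) - Z^*(0) = o_{\PP}(1).
\end{equation}

\emph{Step 4: Comparison of the two estimators.}
On $\mathcal{A} \cap \{|\hat\mu_n| \leq 1\}$, strong concavity, the inequality $\cL_\infty(\hat\mu_n) \geq \cL_\infty(\tilde\mu_n)$ and \eqref{eq:scales} give
\[
\tfrac14 (\hat\mu_n - \tilde\mu_n)^2 \leq \cL_\kappa(\tilde\mu_n) - \cL_\kappa(\hat\mu_n) \leq \eta_\kappa \{V_\kappa(\hat\mu_n) - V_\kappa(\tilde\mu_n) + 4/n\}.
\]
This has two consequences. First, $V_\kappa(\hat\mu_n) - V_\kappa(\tilde\mu_n) \geq -4/n$. Since $|v_\kappa'| \leq C$, $\lambda_\kappa \to 0$ and both estimators are $O_{\PP}(n^{-1/2})$, one has
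\[
\lambda_\kappa \{Z_\kappa(\hat\mu_n) - Z_\kappa(\tilde\mu_n)\} \geq -o_{\PP}(1).
\]
Second, $|\hat\mu_n - \tilde\mu_n| \leq C \sqrt{\eta_\kappa} \leq C Q_\kappa^2 \ell_\kappa \leq C \ell_{\kappa-1}/Q_\kappa$. When \eqref{eq:sup} also holds,
\[
\sum_{k < \kappa} \lambda_k |Z_k(\hat\mu_n) - Z_k(\tilde\mu_n)| \leq C \sqrt{\ln n}/Q_\kappa \to 0 .
\]
With \eqref{eq:aux}, this shows that $Z^*(\hat\mu_n) - Z^*(0) \geq -o_{\PP}(1)$. Assertion (ii) now follows from \eqref{eq:levels}, \eqref{eq:fine.sum} and \eqref{eq:parts}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
Use the construction with $\chi \equiv 1$, for which efficiency was established above. Let
\[
E = \bigcup_{l \geq 1} \bigcap_{k \geq l} \{x : g_k(x) > -1\}.
\]
The set $\{g_k = -1\}$ fills at least a quarter of each period, and the periods $b_k$ tend to zero. For each $l$, the intersection above thus fills at most three quarters of any interval. By Lebesgue's density theorem, $E$ is a null set.

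Fix $n$. For each $k$ with $Q_k > n$, apply Lemma~\ref{lem:3} to the $k$ offsets $y = 0, \ell_k/k, \ldots, (k-1)\ell_k/k$, with $\mathcal{S} = \{(1, \ldots, 1)\}$ and $\varpi = 2^{-n}$. Note that $\mathcal{I} = \{1, \ldots, n\}$ once $a \geq 2 + \max_i |X_i|$. Since $\sum_k k/Q_k < \infty$, the Borel--Cantelli lemma can be applied for each integer $a$. Hence, almost surely, for all large $k$ and each of these offsets, there is an integer $j$ such that
\[
g_k(X_i - y - j\ell_k) = |g_k(X_i - y)|, \qquad i = 1, \ldots, n .
\]
Choose the offset within $\ell_k/k$ of $\hat\mu_n$ modulo $\ell_k$. The function $|g_k|$ has period $\ell_k$ and Lipschitz constant $C/\ell_k$, so Lemma~\ref{lem:2} gives
\[
\frac1n \sum_{i=1}^n \big\{|g_k(X_i - \hat\mu_n)| - g_k(X_i - \hat\mu_n)\big\} \leq \frac{C}{k} + \frac{C}{Q_k} .
\]
The summands are nonnegative, and a residual at which $g_k = -1$ contributes $2/n$ to the left-hand side. For large $k$, there is therefore no such residual. Thus all the residuals lie in $E$.
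\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
Sufficiency is part of Theorem~\ref{thm:1}. If \eqref{eq:criterion} fails, then $\omega$ is not Lipschitz, and $J_n(128)$ stays above a positive constant along a subsequence. In the model of Theorem~\ref{thm:2}, the lower limit of $\PP\{U_n(\hat\mu_n) > 0\}$ along this subsequence exceeds $1/2$. As $\Sigma > 0$, the first limit in \eqref{eq:limits} fails.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:1}]
By \eqref{eq:tau}, $\rho\{\tau(u)\} \asymp u^{-\gamma}$ as $u \to \infty$. For every $a > 0$, one thus has $J_n(a) \to 0$ if $\gamma > 1/2$ and $J_n(a) \asymp d_n$ otherwise. The claims follow from Theorems~\ref{thm:1} and~\ref{thm:2}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:2}]
As $H$ is bounded, one has, in $L^2$ and uniformly in $\mu$,
\[
\sqrt{f(\cdot \nvert \vartheta, \mu)} = \sqrt{f}(\cdot - \mu) + \tfrac12 \vartheta\, (H\sqrt{f})(\cdot - \mu) + O(\vartheta^2).
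\]
Translation is continuous in $L^2$, so the family is differentiable in quadratic mean with the stated score. The variance $\Sigma$ for maximum likelihood is the Schur complement of the location information in the information matrix. As it is positive, this matrix is nonsingular. Assertion (i) follows from Theorem~\ref{thm:2}.

The moment estimator satisfies Assumptions~\ref{ass:3} and~\ref{ass:4} with $\psi(x \nvert \mu) = x - \mu - \int y f(y)\, \rd y$, which has a Lipschitz modulus. Its variance $\Sigma$ is positive because $H$ is not affine. Assertion (ii) then follows from Theorem~\ref{thm:1}.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:A}

The first lemma limits the extent to which an approximate root of the estimating equation can overfit a family of kernels. Its bound does not involve the size of the family.

\begin{lem}\label{lem:1}
Suppose that Assumption~\ref{ass:4} holds. Fix $a \geq 1$ and a kernel $K \geq 0$ of degree $\nu$ with $\EE K^2 < \infty$. There are $C$ and $n_0$ such that the following holds for all $n \geq n_0$, $t > 0$ and $\Lambda \geq 1$. Let
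\[
\Gamma = \{\theta \in B : |\theta - \theta_0| \leq a/\sqrt{n}, \ \theta_{\cU} - \theta_{0,\cU} \in t\Z^q\},
\]
and let $g_\theta$, $\theta \in \Gamma$, be real kernels with $\EE g_\theta = 0$ and $|g_\theta| \leq K$. Let $T$ be a random vector and $\Omega$ an event on which
\[
T \in \Gamma, \qquad U_n[K^2] \leq a, \qquad \Big|\sum_{i=1}^n \psi(X_i \nvert T)\Big| \leq \Lambda n t .
\]
Then
\[
\EE\big(\sqrt{n}\, |U_n[g_T]|\, \ind_\Omega\big) \leq C \min\Big\{\sqrt{1 + \ln \Lambda}, \ \Lambda^q \max_{\theta \in \Gamma} (\EE g_\theta^2)^{1/2} + 1/n\Big\}.
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
For a set $A$ of $\lfloor n/2 \rfloor$ indices, let $U_A$ denote the $U$-statistic based on $X_A = (X_i)_{i \in A}$. As $U_n$ is the average of the $U_A$, it suffices to prove the bound for $U_A$, uniformly in $A$.

Arrange observations outside $A$ into $\lfloor n/(2k_0) \rfloor$ disjoint $k_0$-tuples, and let $\mathcal{D}$ be the event that at least $cn$ of these tuples lie in $D$. For small $c$, the complement of $\mathcal{D}$ has exponentially small probability. It is independent of $X_A$, and $|U_A[g_T]| \leq U_A[K]$ on $\Omega$. Its contribution to the expectation is therefore at most $C/n$.

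Fix $\theta \in \Gamma$. Condition on which tuples lie in $D$ and on all the observations outside those tuples. By Assumption~\ref{ass:4} and (BC), on $\mathcal{D}$ the conditional density of $\sum_i \psi(X_i \nvert \theta)$ is at most $C n^{-q/2}$. Hence
\[
\PP\Big[\mathcal{D} \cap \Big\{\Big|\sum_{i=1}^n \psi(X_i \nvert \theta)\Big| \leq \Lambda n t\Big\} \,\Big|\, X_A\Big] \leq \min\{1, C (\Lambda \sqrt{n}\, t)^q\}.
\]
The set $\Gamma$ has at most $\{1 + 2a/(\sqrt{n}\, t)\}^q$ points. Summing over them, one finds that for any nonnegative functions $F_\theta$ of $X_A$,
\begin{equation}\label{eq:select}
\EE(F_T \ind_{\Omega \cap \mathcal{D}}) \leq C \Lambda^q \max_{\theta \in \Gamma} \EE F_\theta .
\end{equation}
The second bound follows by taking $F_\theta = \sqrt{n}\, |U_A[g_\theta]|$, since $\EE(U_A[g]^2) \leq \nu\, \EE g^2/\lfloor n/2 \rfloor$ for centered $g$ \cite{Hoeffding48}.

For the first bound, use the inequality $e^{y - y^2/2} \leq 1 + y + y^2/2$, as in \cite{BT}. It holds because $\ln(1 + y + y^2/2) - y + y^2/2$ vanishes at zero and has derivative $y(2 + y + y^2)/(2 + 2y + y^2)$. Let $N = \lfloor \lfloor n/2 \rfloor/\nu \rfloor$. Following \cite[Section~5]{Hoeffding63}, write $U_A$ as an average, over the permutations of $A$, of means of $N$ independent terms. For real $\lambda$, Jensen's inequality gives
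\[
\EE \exp\big(\lambda \sqrt{N}\, U_A[g_\theta] - \lambda^2 U_A[K^2]/2\big) \leq \{1 + \lambda^2 \EE g_\theta^2/(2N)\}^N \leq e^{C\lambda^2}.
\]
For $\lambda > 0$, apply \eqref{eq:select} to $F_\theta = \exp(\lambda \sqrt{N}\, |U_A[g_\theta]| - \lambda^2 U_A[K^2]/2)$. On $\Omega$, one has $U_A[K^2] \leq C\, U_n[K^2] \leq C$. The variable $Y = \sqrt{N}\, |U_A[g_T]|\, \ind_{\Omega \cap \mathcal{D}}$ thus satisfies
\[
e^{\lambda \EE Y} \leq \EE e^{\lambda Y} \leq 1 + C \Lambda^q e^{C\lambda^2}.
\]
Choosing $\lambda = \sqrt{1 + \ln\Lambda}$ gives the first bound.
\end{proof}

The last two lemmas concern the construction of Section~\ref{sec:proofs}, with either choice of $\chi$. The first of them is deterministic. It says that a maximizer of the likelihood nearly maximizes each term of the series separately.

\begin{lem}\label{lem:2}
For every sample of any size $n$, every $k \geq 1$ and every $y \in \R$,
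\[
V_k(\hat\mu_n) \geq \frac1n \sum_{i=1}^n \chi(X_i - \hat\mu_n)\, g_k(X_i - y) - \frac{C}{Q_k} .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
Choose an interval of length $b_k$ which contains $\hat\mu_n$ and whose endpoints are congruent to $y$ modulo $b_k$. One has
\[
|\cL_k''| \leq 1 + C \sum_{1 \leq j < k} Q_j^4 \leq C Q_k^{1/4}.
\]
By linear interpolation, one of the endpoints, say $\mu^*$, satisfies $\cL_k(\mu^*) \geq \cL_k(\hat\mu_n) - C Q_k^{1/4} b_k^2$. Since $\cL_\infty(\hat\mu_n) \geq \cL_\infty(\mu^*)$, it follows that
\[
V_k(\hat\mu_n) \geq V_k(\mu^*) - C Q_k^{1/4} b_k^2/\eta_k - 2 \sum_{j > k} \eta_j/\eta_k \geq V_k(\mu^*) - C/Q_k,
\]
where $b_k^2/\eta_k \leq C Q_k^{-2}$ and \eqref{eq:scales} were used. To finish, note that $g_k(X_i - \mu^*) = g_k(X_i - y)$ and $|\chi(X_i - \mu^*) - \chi(X_i - \hat\mu_n)| \leq C b_k$.
\end{proof}

The final lemma says that the shifts of $g_k$ are likely to meet any set of sign patterns that is not too small.

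\begin{lem}\label{lem:3}
Let $X_1, \ldots, X_n$ be independent with density $f$. Let $a \geq 1$, $y \in [0,1]$ and $Q_k > n$. Write
\[
X_i - y = b_k I_i + \ell_k (R_i + Y_i), \qquad I_i \in \Z, \quad R_i \in \{0, \ldots, Q_k - 2\}, \quad Y_i \in [0,1),
\]
and put $\mathcal{I} = \{i : |b_k I_i| \leq a\}$. Given the pairs $(I_i, Y_i)$, let $\mathcal{S}$ be a set containing a proportion at least $\varpi > 0$ of $\{-1,1\}^{\mathcal{I}}$. The conditional probability that $(\sigma_{k, R_i - j})_{i \in \mathcal{I}} \notin \mathcal{S}$ for every $j \in \Z$ is at most $C_a/(\varpi Q_k)$, where $C_a$ depends only on $a$ and $f$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
The $R_i$ are conditionally independent. As $\ln f$ is Lipschitz on $[-a, a+2]$, for $i \in \mathcal{I}$ each value of $R_i$ has conditional probability at most $e^{C_a b_k}/(Q_k - 1) \leq e^{(C_a + 1)/n}/Q_k$. The conditional law of $(\zeta_k^{R_i})_{i \in \mathcal{I}}$ is therefore bounded by a constant multiple of the law of independent uniform elements $(\upsilon_i)_{i \in \mathcal{I}}$ of the whole field.

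For $0 \leq j \leq Q_k - 2$, the maps $\upsilon \mapsto \mathrm{Tr}(\upsilon \zeta_k^{-j})$ are distinct nonzero linear forms over $\mathbb{F}_2$. Any two of them are thus linearly independent. Hence the $Q_k - 1$ vectors $\big((-1)^{\mathrm{Tr}(\upsilon_i \zeta_k^{-j})}\big)_{i \in \mathcal{I}}$ are uniform and pairwise independent. The number of them that fall in $\mathcal{S}$ has mean at least $\varpi (Q_k - 1)$ and variance at most its mean. By Chebyshev's inequality, it vanishes with probability at most $1/\{\varpi (Q_k - 1)\}$.
\end{proof}

\end{document}
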